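# Hidden Convexity of the Type II Cost Function for Nonnegative Sparse Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bayesian learning (Type II estimation) amounts to least squares with a concave, nonseparable, dictionary-dependent penalty. For orthonormal dictionaries the resulting cost is known to be unimodal for every signal. We show that on nonnegative coefficients it is strictly convex whenever the inverse Gram matrix has nonpositive off-diagonal entries and nonnegative row sums. This class includes step, exponential-decay and hierarchically clustered dictionaries, with coherence arbitrarily close to one. The proof relates the Hessian to the covariance of vertex degrees in a random spanning tree. The penalty weight prescribed by the Bayesian model is exactly the largest that preserves convexity over the class. The minimizer obeys an ℓ₀-type oracle inequality with no coherence or eigenvalue factor, whereas every separable concave penalty can have local minima whose error is of the same order as that of unpenalized least squares. For monotone signals with $k$ levels, Type II is a convex program with risk of order $k\log\log n$. Every convex penalty has worst-case risk at least of order $\log n$ already for a single jump.**

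***Index Terms*—Coherent dictionaries, hidden convexity, isotonic regression, oracle inequalities, random spanning trees, sparse Bayesian learning.**

## I. Introduction

Consider observations

$$y=\theta+\varepsilon\in\mathbb R^n, \tag{1}$$

where $\varepsilon$ is noise. We wish to approximate $\theta$ by $\Phi x$, where the dictionary $\Phi$ has unit-norm columns (atoms) $\phi_1,\dots,\phi_m$ and $x$ is sparse and nonnegative. Spike deconvolution and monotone change-point estimation have this form, and in both problems neighboring atoms can be almost parallel.

A *Type I* estimator minimizes

$$\|y-\Phi x\|^2+\sum_i g(x_i),\qquad x\ge0, \tag{2}$$

with $g$ concave and nondecreasing. Curvature in $g$ reduces bias, but correlated atoms leave little room for it. If two atoms have correlation $\rho$ and $g$ is smooth, moving mass from one to the other shows that convexity of (2) requires $g''\ge-2(1-\rho)$. We will see that the penalty underlying sparse Bayesian learning can escape this restriction.

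### A. The Type II Penalty and Earlier Work

Sparse Bayesian learning [10], [17] fits prior variances $\gamma_i$ by maximizing a marginal likelihood. Wipf, Rao and Nagarajan [20] recast it as penalized regression with the *Type II* penalty

$$\mathfrak g_\lambda(x)\triangleq\min_{\gamma\ge0}\ \sum_i\frac{x_i^2}{\gamma_i}+\log\left|\lambda I+\Phi\Gamma\Phi^T\right|, \tag{3}$$

where $\Gamma=\operatorname{diag}(\gamma)$, $\lambda>0$ and $0/0=0$. This penalty is concave on $x\ge0$ and grows logarithmically along every ray. As observed in [19], [20], one can impose a sign constraint in this formulation, which gives our object of study:

$$\mathcal L(x)\triangleq\|y-\Phi x\|^2+\lambda\,\mathfrak g_\lambda(x),\qquad x\ge0. \tag{4}$$

In [20], suboptimal local minima are excluded for orthonormal dictionaries, and for noiseless signals whose coefficients have widely separated magnitudes. The marginal likelihood is also unimodal in each single variance [7], and advantages over the ℓ₁ norm on coherent dictionaries are shown in [18]. Recent work treats the problem as nonconvex. It either targets stationary points [13] or assumes that a Hessian is positive definite along a chosen branch of them [21].

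Combining a nonconvex penalty with a convex total cost is an established idea. It motivates the separable penalty of [22] and the nonseparable penalty of [15], both designed for that purpose. No such consideration went into (3).

### B. Definitions and Problem Statement

We ask whether (4) can be convex for strongly correlated dictionaries, and whether its minimizer then retains the accuracy of an ℓ₀ penalty.

Since $\mathcal L$ is concave along null vectors of $\Phi$, strict convexity requires linearly independent atoms, which we assume throughout. Write $G=\Phi^T\Phi$ and $Q=G^{-1}$, and let $\circ$ denote the entrywise product. Consider the conditions

$$Q_{ij}\le0\quad(i\ne j),\qquad\qquad Q\mathbf 1\ge0. \tag{5}$$

We call $\Phi$ *attractive* if the first holds and *averaging* if both hold. Regressing $\phi_i$ on the other atoms gives the coefficients $-Q_{ij}/Q_{ii}$. Thus a dictionary is averaging when, for each atom, these coefficients are nonnegative and sum to at most one.

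The following families are averaging, and each allows coherence arbitrarily close to one.

1) *Chains:* $G_{ij}=\rho_i\cdots\rho_{j-1}$ for $i<j$, with $\rho_l\in[0,1)$. Here $Q$ is tridiagonal, with off-diagonal entries $-\rho_i/(1-\rho_i^2)$ and row sums $1-\frac{\rho_{i-1}}{1+\rho_{i-1}}-\frac{\rho_i}{1+\rho_i}>0$, where $\rho_0=\rho_m=0$. Normalized steps, centered steps and shifted one-sided decaying exponentials are chains.

2) *Hierarchical clusters:* $0\le G_{ij}<1$ and $G_{ij}\ge\min(G_{il},G_{lj})$ for distinct indices. Here (5) is a theorem of [11].

3) *Graph kernels:* $G\propto(L+\mu I)^{-1}$, where $\mu>0$ and $L$ is the Laplacian of a vertex-transitive graph, such as a periodic grid of any dimension.

### C. Overview

Section II proves convexity for averaging dictionaries and examines the hypotheses. Section III bounds the error of the resulting estimate. Section IV shows that separable penalties and convex penalties cannot give the same guarantees. Proofs are collected in the Appendix.

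## II. Convexity in $x$-Space

### A. Main Result

*Theorem 1:* Let $\Phi$ be averaging. For every $y$ and every $\lambda>0$, the cost $\mathcal L$ is strictly convex on $x\ge0$. Its minimizer is its only stationary point, and the reweighted ℓ₁ iteration

$$x^{t+1}=\arg\min_{x\ge0}\ \|y-\Phi x\|^2+\lambda\nabla\mathfrak g_\lambda(x^t)^Tx \tag{6}$$

converges to it from every initialization.

The iteration (6) is due to [19]. The theorem places no condition on the sparsity, the coefficient magnitudes or the noise. It also implies that the unconstrained Type II cost has at most one local minimizer with nonnegative coefficients.

The coefficient-space formulation of [20] is essential here. In $\gamma$-space the cost is nonconvex even for a single atom.

### B. A Spanning Tree Identity

The Hessian of $\mathcal L$ is positive definite wherever a certain correlation matrix $R$, which depends on $x$, satisfies $R\circ R\prec2R$. Up to diagonal scaling, $2R-R\circ R$ is the matrix whose positivity is assumed in [21]. The next result supplies that positivity.

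*Theorem 2:* Let $R\succ0$ have unit diagonal. Suppose that $A=R^{-1}$ has nonpositive off-diagonal entries and that $\kappa=A\mathbf 1\ge0$. On the vertex set $\{0,1,\dots,m\}$, give edge $\{i,j\}$ weight $-A_{ij}$ and edge $\{0,i\}$ weight $\kappa_i$. Draw a spanning tree with probability proportional to the product of its edge weights, and let $D$ list the degrees of vertices $1,\dots,m$. Then

$$A\,(2R-R\circ R)\,A=\operatorname{Cov}(D)+\operatorname{diag}(\kappa). \tag{7}$$

In particular $R\circ R\preceq2R$, and the inequality is strict if all $\kappa_i>0$.

Expected degrees in a random spanning tree underlie the resistance curvature of [5]. Identity (7) concerns their covariance.

### C. Limits of Convexity

It was suggested in [20] that the two occurrences of $\lambda$ in (4) could be tuned separately, giving

$$\|y-\Phi x\|^2+\lambda_1\,\mathfrak g_{\lambda_2}(x),\qquad x\ge0. \tag{8}$$

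For $0<\lambda_1\le\lambda_2$, this is a convex combination of the data-fit term and a cost of the form (4). It is therefore strictly convex on averaging dictionaries.

*Theorem 3:* Convexity of (8) requires $\lambda_1\,G\circ G\preceq2\lambda_2G$. In each of the following cases the cost is nonconvex, and some $y$ has at least two global minimizers.

1) Two atoms have correlation $\rho$, and $\lambda_1/\lambda_2>2/(1+\rho)$.
2) $\lambda_1=\lambda_2$, and two atoms have correlation below $1-\sqrt2$.
3) $\lambda_1=\lambda_2$, the sign constraint is dropped, and the coherence exceeds $\sqrt2-1$.
4) $\lambda_1=\lambda_2$, and $\Phi$ is the attractive dictionary with atoms $e_0$ and $\rho e_0+\sqrt{1-\rho^2}\,e_l$ for $l=1,2,3$, where $e_0,\dots,e_3$ are orthonormal and $\sqrt3-1<\rho<1$.

Letting $\rho\to1$ in case 1 shows that (8) is convex for all averaging dictionaries *if and only if* $\lambda_1\le\lambda_2$. The Bayesian choice lies exactly on the boundary. The other cases show that neither condition in (5), nor the sign constraint, can be deleted from Theorem 1.

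## III. Accuracy of the Type II Estimate

### A. Oracle Inequalities

For an index set $S$, let $P_S$ project onto the span of the corresponding atoms. Put $\beta_j=\|(I-P_S)\phi_j\|$ and

$$\mathcal C_S\triangleq\left\{\eta:\ P_S\eta=0,\ \ \phi_j^T\eta\le\tfrac12\sqrt\lambda\,\beta_j\ \text{ for all }j\notin S\right\}. \tag{9}$$

With $\gamma$ the minimizer in (3), let $\operatorname{df}(x)=\operatorname{tr}[\Phi\Gamma\Phi^T(\lambda I+\Phi\Gamma\Phi^T)^{-1}]$. This is MacKay's effective number of parameters [10].

*Theorem 4:* Let $\Phi$ be attractive, and let $\hat x$ be any stationary point of (4). For every $S$, every $z\ge0$ supported in $S$, and every decomposition $y=\theta+\varepsilon$,

$$\|y-\Phi\hat x\|^2+\lambda\operatorname{df}(\hat x)\le\|y-\Phi z\|^2+\lambda|S|, \tag{10}$$

$$\|\Phi\hat x-\theta\|^2\le\|\Phi z-\theta\|^2+4\lambda|S|+4\operatorname{dist}(\varepsilon,\mathcal C_S)^2. \tag{11}$$

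By (10), when its size is measured by $\operatorname{df}$, the Type II estimate does at least as well as the nonnegative ℓ₀-penalized optimum with the same $\lambda$. Inequality (11) gives the following risk bound.

*Corollary 1:* Let $\Phi$ be attractive, $m\ge2$, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $\lambda\ge24\sigma^2\log m$. For every $\theta$ and every measurable choice of stationary point,

$$\mathbb E\|\Phi\hat x-\theta\|^2\le\min_{z\ge0}\left\{\|\Phi z-\theta\|^2+4(\lambda+\sigma^2)\|z\|_0\right\}+6\sigma^2. \tag{12}$$

General bounds of this order for the Lasso [4] and for stationary points of nonconvex programs [6] contain compatibility or eigenvalue factors. Exponential screening avoids such factors for all designs, but it averages over all supports [14]. Attractiveness was used in [9] to remove condition numbers from a greedy method for graphical model selection. For averaging dictionaries, (12) is achieved by one convex program in $m$ variables.

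### B. Monotone Signals

Let $s_j\in\mathbb R^n$ be the indicator of $\{j+1,\dots,n\}$. For $1\le j<n$, let $\phi_j$ be $s_j$ centered and normalized. The centered steps have inner products $j(n-l)/n$ for $j\le l$, so this dictionary is a chain. Define $\hat\theta=\bar y\mathbf 1+\Phi\hat x$, where $\bar y$ is the mean of $y$ and $\hat x$ minimizes (4).

*Corollary 2:* Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $\lambda=48\sigma^2\log\log(16n)$. For every $\theta\in\mathbb R^n$ and every nondecreasing $\mu$ with $k$ distinct values,

$$\mathbb E\|\hat\theta-\theta\|^2\le\|\mu-\theta\|^2+4\lambda(k-1)+12\sigma^2k. \tag{13}$$

Gao, Han and Zhang [8] proved that the minimax risk over nondecreasing signals with $k\ge2$ levels is of order $\sigma^2k\log\log(16n/k)$. They attained it by penalizing the number of levels and using dynamic programming. They also showed that isotonic regression has worst-case risk of order $\sigma^2k\log(en/k)$.

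Corollary 2 matches the minimax order for $k\le n^{1-\delta}$, with any fixed $\delta>0$, without knowledge of $k$. To our knowledge it is the first such guarantee for a convex penalized least-squares cost.

## IV. Comparison With Separable and Convex Penalties

We first show that no Type I penalty satisfies Corollary 1.

*Theorem 5:* There is a universal $c>0$ such that, for every sufficiently large $m$, some averaging $m\times m$ dictionary has the following property. For every concave nondecreasing $g:[0,\infty)\to\mathbb R$, there is a positive multiple $\theta$ of one atom such that, with probability at least $1/2$ over $\varepsilon\sim\mathcal N(0,\sigma^2I)$, the cost (2) has a local minimizer with

$$\|\Phi\hat x-\theta\|^2\ge c\sigma^2m.$$

On the same dictionary and signals, Type II has a unique minimizer with risk $O(\sigma^2\log m)$. Lower bounds for local minima of separable penalties go back to [23], which uses other designs and also allows $g$ to vary with the coordinate. Theorem 5 places such a failure inside the class where Type II is convex.

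One might instead seek a convex penalty tailored to the dictionary. The next result shows that none can match Corollary 2.

*Theorem 6:* There is a universal $c>0$ such that the following holds for every sufficiently large $n$. Let $h:\mathbb R^n\to(-\infty,\infty]$ be any proper closed convex function, and let $\hat\theta_h(y)$ minimize $\frac12\|y-\mu\|^2+h(\mu)$ over $\mu$. Then, for $\varepsilon\sim\mathcal N(0,\sigma^2I)$,

$$\max_{1\le j<n}\ \mathbb E\|\hat\theta_h(\sigma s_j+\varepsilon)-\sigma s_j\|^2\ge c\sigma^2\log n.$$

This covers weighted total variation and every convex constraint, even when the jump height and the noise level are known. Type II has risk $O(\sigma^2\log\log n)$ on these signals. Other limitations of general convex penalties are studied in [2].

## V. Conclusion

For nonnegative coefficients and averaging dictionaries, the data-fit term outweighs the concavity of the Type II penalty at every point, however high the coherence. The resulting convex program has guarantees that separable penalties and convex penalties cannot match.

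We have not optimized the constants in the risk bounds, and the separation in Theorem 6 is asymptotic. The averaging condition is sufficient for convexity, but we do not claim that it is necessary. A complete description of the dictionaries for which (4) is convex remains open.

## Appendix

*Preliminaries:* We have $\mathfrak g_\lambda(x)=\mathfrak g_1(x/\sqrt\lambda)+n\log\lambda$. After rescaling $x$ and $y$, we may take $\lambda=1$ in Theorems 1 and 4. Write $\mathfrak g=\mathfrak g_1$ and $\ell(\gamma)=\log|I+\Phi\Gamma\Phi^T|$, and set

$$K=\Phi^T(I+\Phi\Gamma\Phi^T)^{-1}\Phi=(Q+\Gamma)^{-1},\qquad w_i=\sqrt{K_{ii}},\qquad W=\operatorname{diag}(w). \tag{14}$$

Then $\partial\ell/\partial\gamma_i=K_{ii}>0$ and $\partial K_{ii}/\partial\gamma_j=-K_{ij}^2$.

Fix $x\ge0$. A minimizer in (3) has $\gamma_i=0$ exactly where $x_i=0$. In the remaining variables $\log\gamma_i$, the function $\ell=\log\sum_S|G_{SS}|\prod_{i\in S}\gamma_i$ is convex, and $\sum_ix_i^2/\gamma_i$ has a positive definite Hessian. Their sum is coercive because $\ell\ge\log(1+\gamma_i)$. The minimizer $\gamma(x)$ is therefore unique, and it is characterized by

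$$x_i=\gamma_iw_i\quad\text{for all }i. \tag{15}$$

It is locally bounded, since $\log(1+\gamma_i)\le\mathfrak g(x)\le\|x\|^2+\ell(\mathbf 1)$. By (15) and uniqueness it is continuous on $x\ge0$. By the implicit function theorem it is smooth on $x>0$.

From now on $K$ and $w$ are evaluated at $\gamma(x)$. For $x'\ge0$, insert $\gamma_i'=x_i'/w_i$ in (3) and bound the concave function $\ell$ by its tangent at $\gamma$. This gives the majorization used in [19]:

$$\mathfrak g(x')\le\mathfrak g(x)+2w^T(x'-x). \tag{16}$$

Exchanging $x$ and $x'$ and using continuity of $w$ shows that $\nabla\mathfrak g=2w$ on the closed orthant. Stationarity for (4) thus means $\phi_i^T(y-\Phi x)\le w_i$ for all $i$, with equality when $x_i>0$.

On $x>0$, differentiation of (14) and (15) gives $2W\,dw=-(K\circ K)\,d\gamma$ and $dx=W\,d\gamma+\Gamma\,dw$. Let $B=\frac12W^{-1}(K\circ K)W^{-1}$, which is positive definite by the Schur product theorem. Eliminating $d\gamma$ yields $(B^{-1}-\Gamma)\,dw=-dx$. Hence

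$$\nabla^2\mathfrak g(x)=-2(B^{-1}-\Gamma)^{-1}. \tag{17}$$

*Proof of Theorem 1:* Let $x>0$ and $R=W^{-1}KW^{-1}$. This matrix has unit diagonal, and $R^{-1}=W(Q+\Gamma)W$ has nonpositive off-diagonal entries. Put $c_{ij}=-Q_{ij}\ge0$ for $i\ne j$. Since $\sum_j(Q+\Gamma)_{ij}K_{ij}=1$, the row sums of $R^{-1}$ are

$$\kappa_i=1-\sum_{j\ne i}c_{ij}(w_iw_j-K_{ij}).$$

The same calculation at $\gamma=0$ gives $1-\sum_{j\ne i}c_{ij}(1-G_{ij})=(Q\mathbf 1)_i\ge0$.

Because $\gamma>0$, we have $G-K\succ0$. For $i\ne j$ this implies

$$G_{ij}-K_{ij}<\sqrt{(1-w_i^2)(1-w_j^2)}\le1-w_iw_j.$$

Thus $\kappa_i>(Q\mathbf 1)_i\ge0$ if some $c_{ij}$ is positive, and $\kappa_i=1$ otherwise.

Theorem 2, proved independently below, now gives $R\circ R\prec2R$. Since $B=\frac12W(R\circ R)W$, this says $B\prec K$. Therefore $B^{-1}-\Gamma\succ Q$, and (17) yields

$$\nabla^2\mathcal L=2G-2(B^{-1}-\Gamma)^{-1}\succ0.$$

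On a face of the orthant, $\mathcal L$ is the cost of a subdictionary. Deleting atom $l$ replaces $Q_{ij}$ by $Q_{ij}-Q_{il}Q_{lj}/Q_{ll}$, and replaces the $i$th row sum by $(Q\mathbf 1)_i-Q_{il}(Q\mathbf 1)_l/Q_{ll}$. Both conditions in (5) are preserved. So the Hessian is positive definite on the relative interior of every face. Every open segment in the orthant lies in one such relative interior, and strict convexity follows by continuity.

The cost is coercive and continuously differentiable, so it has exactly one stationary point. By (16), each step of (6) decreases $\mathcal L$ by at least $\|\Phi(x^{t+1}-x^t)\|^2$. The iterates are therefore bounded, and their increments tend to zero. Passing to the limit in the optimality conditions of (6) shows that every accumulation point is stationary. ∎

*Proof of Theorem 2:* Define two matrices with rows indexed by edges and columns by $1,\dots,m$. The matrix $C$ has row $\sqrt{-A_{ij}}\,(e_i-e_j)^T$ for edge $\{i,j\}$ and row $\sqrt{\kappa_i}\,e_i^T$ for edge $\{0,i\}$. The corresponding rows of $N$ are $(e_i+e_j)^T$ and $e_i^T$. Then $A=C^TC$, so $Y=CRC^T$ is an orthogonal projection.

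For a vector $f$ we have $(Af)_i=\kappa_if_i-\sum_{j\ne i}A_{ij}(f_i-f_j)$. Using $f_i^2-f_j^2=2f_i(f_i-f_j)-(f_i-f_j)^2$ column by column, any matrix $F$ with $m$ rows satisfies

$$A(F\circ F)=2F\circ(AF)-N^T[(CF)\circ(CF)]. \tag{18}$$

Take $F=R$. Since $R\circ I=I=AR$, we obtain $A(2R-R\circ R)=N^T[(CR)\circ(CR)]$. Transpose this equation, multiply on the left by $A$, and apply (18) with $F=RC^T$:

$$A(2R-R\circ R)A=[\,2(RC^T)\circ C^T\,]N-N^T(Y\circ Y)N.$$

For an edge $a=\{i,j\}$, column $a$ of $2(RC^T)\circ C^T$ is

$$-2A_{ij}(1-R_{ij})(e_i+e_j)=Y_{aa}(e_i+e_j).$$

For $a=\{0,i\}$ it is $2\kappa_ie_i=Y_{aa}e_i+\kappa_ie_i$. Consequently

$$A(2R-R\circ R)A=N^T[Y\circ(I-Y)]N+\operatorname{diag}(\kappa).$$

The first term is positive semidefinite by the Schur product theorem, which proves the stated inequalities.

By the transfer current theorem [3], an edge $a$ belongs to the random tree with probability $Y_{aa}$, and distinct edges $a,b$ both belong to it with probability $Y_{aa}Y_{bb}-Y_{ab}^2$. The vector of edge indicators thus has covariance $Y\circ(I-Y)$. Multiplying that vector by $N^T$ gives $D$, and (7) follows. ∎

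*Proof of Theorem 3:* As $x\to0$ within the open orthant, $\gamma\to0$ and (17) tends to $-G\circ G$. The Hessian of (8) therefore tends to $2G-(\lambda_1/\lambda_2)\,G\circ G$, which proves the necessary condition.

Testing this matrix with $(1,-1)$ and $(1,1)$ on the two atoms gives cases 1 and 2. Case 3 reduces to case 2 by changing the sign of one atom, which does not affect the penalty. In case 4 the off-diagonal entries of $Q$ are $0$ or $-\rho/(1-\rho^2)$, and $z=(3,-1,-1,-1)$ gives

$$z^T(2G-G\circ G)z=6(1-\rho)^2\,[3-(1+\rho)^2]<0.$$

Finally, $F(x)=x^TGx+\lambda_1\mathfrak g_{\lambda_2}(x)$ is continuous and grows quadratically. If it is nonconvex, it exceeds its convex envelope at some interior point. There the envelope is attained by a convex combination of at least two distinct points. Choose $y$ so that $2\Phi^Ty$ is a subgradient of the envelope at that interior point. Every point of the combination then minimizes $F(x)-2y^T\Phi x$. ∎

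*Proof of Theorem 4:* Write $x=\hat x$, $r=y-\Phi x$, $u=\Phi(x-z)$ and $T=S^c$. Block inversion gives

$$V\triangleq K_{\cdot S}K_{SS}^{-1}K_{S\cdot}=K-(0\oplus\tilde K),\qquad\tilde K=(Q_{TT}+\Gamma_T)^{-1}.$$

Let $v_i=\sqrt{V_{ii}}$, so that $v_i=w_i$ on $S$. Since $V_{ij}\le v_iv_j$ and $K^{-1}$ has nonpositive off-diagonal entries,

$$v^TK^{-1}v\le\operatorname{tr}(K^{-1}V)=|S|.$$

Put $a=(v^TQv)^{1/2}$ and $b=(\sum_T\gamma_jv_j^2)^{1/2}$. Split $\operatorname{df}(x)=\sum_i\gamma_iw_i^2$ into the sums $d_S$ and $d_T$ over $S$ and $T$. The last display becomes

$$a^2+b^2+d_S\le|S|. \tag{19}$$

Stationarity, (15) and the Cauchy–Schwarz inequality give

$$r^Tu\ge w^T(x-z)=v^T(x-z)+\sum_Tx_j(w_j-v_j)\ge-a\|u\|+d_T-b\sqrt{d_T}. \tag{20}$$

Completing squares, we get $\|y-\Phi z\|^2=\|r+u\|^2\ge\|r\|^2+d_T-a^2-b^2$. Together with (19), this proves (10).

For (11), let $H=Q_{TT}^{-1}=\Phi_T^T(I-P_S)\Phi_T$. Its diagonal entries are $\beta_j^2$. All its entries are nonnegative, because it is the inverse of a positive definite matrix with nonpositive off-diagonal entries. Also $H-\tilde K=H\Gamma_T\tilde K$, and $\tilde K_{lj}\le(\tilde K_{ll}\tilde K_{jj})^{1/2}\le w_lw_j$. Hence, for $j\in T$,

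$$2w_j(\beta_j-w_j)\le\beta_j^2-w_j^2\le(H\Gamma_T\tilde K)_{jj}\le w_j(Hx_T)_j.$$

Multiply by $x_j/(2w_j)$ and sum. Since $x_T^THx_T=\|(I-P_S)u\|^2$,

$$\sum_Tx_j\beta_j\le d_T+\tfrac12\|u\|^2. \tag{21}$$

Write $\varepsilon=\eta+f$, where $\eta$ is the nearest point of $\mathcal C_S$. By (9), $2\eta^Tu\le\sum_Tx_j\beta_j$. Using (20) and (21),

$$\begin{aligned}
\|\Phi x-\theta\|^2-\|\Phi z-\theta\|^2&=2\varepsilon^Tu-2r^Tu-\|u\|^2\\
&\le2(\|f\|+a)\|u\|-\tfrac12\|u\|^2+2b\sqrt{d_T}-d_T\\
&\le2(\|f\|+a)^2+b^2.
\end{aligned}$$

By (19), this is at most $4\|f\|^2+4|S|$. ∎

*Proof of Corollary 1:* Let $S$ be the support of $z$. By a union bound, $(I-P_S)\varepsilon\in\mathcal C_S$ except on an event of probability at most $me^{-\lambda/(8\sigma^2)}\le m^{-2}$. On that event use $(I-P)\varepsilon\in\mathcal C_S$, where $P$ projects onto the range of $\Phi$. Since $\mathbb E\|P\varepsilon\|^4=\sigma^4(m^2+2m)$, Cauchy–Schwarz gives

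$$\mathbb E\operatorname{dist}(\varepsilon,\mathcal C_S)^2\le\sigma^2(|S|+\sqrt2).$$

Now apply (11). ∎

*Proof of Corollary 2:* Let $S$ be the set of the $k-1$ jumps of $\mu$, which cut $\{1,\dots,n\}$ into $k$ blocks. For $j\notin S$, the vector $\psi_j=(I-P_S)\phi_j/\beta_j$ is supported on one block, where it is a centered unit-norm step. Call a block *bad* if $\psi_j^T\varepsilon>\sqrt\lambda/2$ for one of its steps.

On a good block let $f$ equal the block mean of $\varepsilon$. On a bad block let $f$ equal the projection $\Pi\varepsilon$ of the block's noise onto the cone of nondecreasing vectors. Then $\varepsilon-f$ has zero mean on every block. On bad blocks it lies in the polar cone, so $\psi_j^T(\varepsilon-f)\le0$ there. Hence $\varepsilon-f\in\mathcal C_S$.

The atoms are orthogonal to $\mathbf 1$, so we may apply (11) to the centered versions of $y$, $\theta$ and $\mu$. The centered noise is at squared distance $\|f\|^2-n\bar\varepsilon^2$ from $\varepsilon-f$. Adding the error $n\bar\varepsilon^2$ in the mean gives

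$$\|\hat\theta-\theta\|^2\le\|\mu-\theta\|^2+4\lambda(k-1)+4\|f\|^2.$$

In a block of length $M$, the variables $\psi_j^T\varepsilon/\sigma$ have the joint law of $Z(\tau_t)/\sqrt{\tau_t}$, $1\le t<M$. Here $Z$ is a Brownian motion and $\tau_t=t/(M-t)\in[1/n,n]$. Cover this range by $2\lceil\log_2n\rceil$ dyadic intervals. The reflection principle on each interval gives

$$\Pr(\text{bad})\le2\lceil\log_2n\rceil\,e^{-\lambda/(16\sigma^2)}\le3/\log^2(16n).$$

By [1], $\mathbb E\|\Pi\varepsilon\|^2=\sigma^2\sum_{t\le M}1/t$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\Pi\varepsilon\|^2\le4\sigma^2\mathbb E\|\Pi\varepsilon\|^2$, so $\mathbb E\|\Pi\varepsilon\|^4\le\sigma^4(3+\log n)^2$. By Cauchy–Schwarz, the bad event contributes at most $2\sigma^2$ per block to $\mathbb E\|f\|^2$. The good event contributes at most $\sigma^2$. Thus $\mathbb E\|f\|^2\le3\sigma^2k$. ∎

*Proof of Theorem 5:* Take $\sigma=1$. Define a first group of atoms by

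$$\phi_1=e_1,\qquad\phi_l=\sqrt{1-\alpha_l^2}\,\phi_{l-1}+\alpha_le_l,\qquad\alpha_l=\tau^{m-l},\quad2\le l\le m-2.$$

The distances $\delta_l=\|\phi_l-\phi_1\|$ increase with $l$, and $q_l=(\phi_l-\phi_1)/\delta_l\to e_l$ as $\tau\to0$. Fix $\tau>0$ so small that the Gram matrix of the $q_l$ is at most $2I$. Let $X=1+\sqrt{m/\nu}$, where $\nu$ is the least eigenvalue of the Gram matrix of this group of atoms.

Add two unit atoms $\phi_a,\phi_b$, orthogonal to the first group, at distance $\delta_0\le1$ from each other. Choose $\delta_0$ so small that $3m\delta_0<\delta_2$ and $X'\triangleq m/\delta_0>4X+4m$. The dictionary is a chain, and (2) decouples over the two groups.

Let $\omega(t)$ be half the right derivative of $g$, allowing $\omega(0)=\infty$. It is nonincreasing. Write $r$ for the residual.

*Case 1: $\omega(2X)>m$ or $\omega(0)\le\omega(2X)+\delta_2$.* Take $\theta=X\phi_1$. Let $\hat x$ be a global minimizer, which exists because $g$ is lower semicontinuous, and let $u=\Phi\hat x-\theta$. We may assume $\|u\|^2\le m$, so that $0<\hat x_1<2X$. Optimality then gives $\phi_1^Tr\ge\omega(2X)$ and $\phi_l^Tr\le\omega(0)$ for all $l$.

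If $\omega(2X)>m$, this forces $\phi_1^T\varepsilon\ge m-\sqrt m$, an event whose probability tends to zero. Otherwise $q_l^Tr\le1$ for all $l$, so

$$2\|u\|^2\ge\sum_l(q_l^Tu)^2\ge\sum_l(q_l^T\varepsilon-1)_+^2.$$

The last sum has mean equal to a positive constant times $m-3$, and its square root is $\sqrt2$-Lipschitz in $\varepsilon$. By Gaussian concentration, $\|u\|^2\ge cm$ with probability tending to one.

*Case 2: $\omega(2X)\le m$ and $\omega(0)>\omega(2X)+\delta_2$.* Take $\theta=X'\phi_a$, and work on the event $\|\varepsilon\|\le m$, whose probability tends to one. Let $t$ minimize $\|y-t\phi_b\|^2+g(t)$ over $t\ge2X$. Since $\phi_b^Ty>2X+m$, we have $2X<t\le\phi_b^Ty\le X'+m$. For $r=y-t\phi_b$, optimality gives $\phi_b^Tr\le\omega(2X)$. Moreover,

$$(\phi_a-\phi_b)^Tr\le m\delta_0+(X'+t)\delta_0^2/2\le3m\delta_0<\delta_2.$$

Hence $\phi_a^Tr<\omega(0)$, and $(x_a,x_b)=(0,t)$ is a local minimizer for the second group. Combine it with a global minimizer for the first group. The resulting error is at least $X'^2\delta_0^2(1-\delta_0^2/4)\ge m^2/2$. ∎

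*Proof of Theorem 6:* Take $\sigma=1$ and let $\varrho=\max_j\mathbb E\|\hat\theta_h(s_j+\varepsilon)-s_j\|$. It suffices to show $\varrho^2\ge c\log n$. The proximal map $\hat\theta_h$ is 1-Lipschitz. The averaged Moreau envelope

$$F(\theta)=\mathbb E\min_\mu\left[\tfrac12\|\theta+\varepsilon-\mu\|^2+h(\mu)\right]$$

is convex, with 1-Lipschitz gradient $\nabla F(\theta)=\theta-\mathbb E\hat\theta_h(\theta+\varepsilon)$. Thus $\|\nabla F(s_j)\|\le\varrho$, and by [12, Th. 2.1.5],

$$F(\theta')\ge F(\theta)+\nabla F(\theta)^T(\theta'-\theta)+\tfrac12\|\nabla F(\theta')-\nabla F(\theta)\|^2. \tag{22}$$

Let $d$ range over the powers of 4 in $[16,n/16]$. Their number $J$ is of order $\log n$. For $n/4\le j\le3n/4$, put

$$\Delta_j=\sum_d\frac{F(s_{j-d})+F(s_{j+d})-2F(s_j)}{\sqrt{2d}}.$$

Convexity gives $|F(s_{i+d})-F(s_i)|\le\varrho\sqrt d$. For each $d$, the sum of the numerators over $j$ telescopes to $2d$ such differences. Hence $\sum_j\Delta_j\le\sqrt2\varrho\sum_dd\le\varrho n/8$, and we can fix $j$ with $\Delta_j\le\varrho$.

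Let $\Psi$ have the columns $\psi_d=(s_{j-d}+s_{j+d}-2s_j)/\sqrt{2d}$. Their inner products are $\sqrt{d/d'}$ for $d\le d'$, so $\Psi^T\Psi\preceq3I$. Let $\delta=\Psi\xi$, where the $\xi_d$ are independent Bernoulli variables with mean $p=1/784$, independent of $\varepsilon$. Since $\|\delta\|^2\ge\sum_d\xi_d$, for large $n$ we have

$$U\triangleq\mathbb E\|\delta\|\ge\tfrac12\sqrt{pJ}\ge1.$$

Because $\sum_d\sqrt{2/d}<1$, the vector $s_j+\delta$ is a convex combination of $s_j$ and the $s_{j\pm d}$. So $\mathbb EF(s_j+\delta)-F(s_j)\le p\Delta_j\le\varrho$. By (22),

$$\mathbb E\|\nabla F(s_j+\delta)-\nabla F(s_j)\|^2\le2\varrho(1+U)\le4\varrho U.$$

The formula for $\nabla F$ gives $\delta=\nabla F(s_j+\delta)+\mathbb E_\varepsilon\hat\theta_h(s_j+\delta+\varepsilon)-s_j$. Therefore

$$U\le2\sqrt{\varrho U}+\varrho+\mathbb E\|\hat\theta_h(s_j+\delta+\varepsilon)-s_j\|. \tag{23}$$

To bound the last term, write $\varepsilon=\Psi\zeta+\varepsilon'$ with independent $\zeta\sim\mathcal N(0,I_J/3)$ and $\varepsilon'\sim\mathcal N(0,I-\Psi\Psi^T/3)$. The $\chi^2$ divergence of $\xi_d+\zeta_d$ from $\zeta_d$ is $p^2(e^3-1)$. By data processing, the Kullback–Leibler divergence of $\delta+\varepsilon$ from $\varepsilon$ is at most $Jp^2(e^3-1)$.

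Talagrand's inequality [16] implies that the mean of a 1-Lipschitz function changes by at most $\sqrt{2\,\mathrm{KL}}$ when a standard Gaussian is replaced by a law at divergence $\mathrm{KL}$ from it. The last term of (23) is therefore at most

$$\varrho+7p\sqrt J=\varrho+\tfrac14\sqrt{pJ}\le\varrho+U/2.$$

Hence $U/2\le2\sqrt{\varrho U}+2\varrho$, which forces $\varrho\ge U/25\ge\sqrt{pJ}/50$. ∎
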